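# Heat and Matérn Kernels on Non-compact Symmetric Spaces: hidden convexity and relative-error evaluation in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Heat and Matérn kernels are the basic stationary kernels on non-compact symmetric spaces, such as the manifold of positive definite matrices. In general they have no known closed form. Their values are often exponentially small, so estimates with small absolute error say little about their logarithms or ratios. We show that the heat kernel is, up to an explicit factor and an arbitrarily small relative error, the volume of an explicit convex body. The reason is that a discretization of radial Brownian motion is a convex function of its driving noise, in the dominance order of the root system. This has two consequences. (i) On every symmetric space of non-compact type, of any rank, the heat kernel divided by $e^{-\operatorname{dist}^2/4t}$ is geodesically log-concave in each argument, and the constant $1/4t$ is optimal. (ii) When curvature is normalized, a randomized algorithm evaluates the unit-variance heat kernel to relative error $\varepsilon$ using a number of real-number operations polynomial in the dimension, the distance and $1/\varepsilon$, uniformly in the length scale. Matérn kernels can be evaluated too, with additional polynomial dependence on their smoothness and length scale and the reciprocals of these.

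## 1. Introduction

Azangulov et al. (2024) developed Gaussian process models on non-compact symmetric spaces, including hyperbolic space $\mathbb H_n$ and the space $\operatorname{SPD}(d)$ of real positive definite matrices. On such spaces, inserting the geodesic distance into a Gaussian need not give a positive definite kernel (Da Costa et al., 2023). The heat kernel takes its place, and Matérn kernels are defined as mixtures of heat kernels.

The Euclidean Gaussian has two further properties on which much of statistics depends: its logarithm is concave, and its logarithm can be computed. To our knowledge, neither property has been established for the heat kernel on $\operatorname{SPD}(d)$ with general $d$, if the computation is to take polynomial time. Both matter whenever the kernel enters through a logarithm or a ratio, as it does in likelihoods, kernel-weighted averages, diffusion means (Eltzner et al., 2023) and the scores of diffusion models.

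We establish both properties for all symmetric spaces of non-compact type and their products with Euclidean spaces. Write $p_t$ for the fundamental solution of $\partial_t=\Delta$. Theorem 11 shows that
$$
x\mapsto-\log p_t(x,x')-\frac{\operatorname{dist}(x,x')^2}{4t}
$$
is geodesically convex. Theorem 15 gives randomized relative-error algorithms for heat and Matérn kernels, under a normalization of curvature. Their cost, counted in real-number operations, is polynomial in the dimension, the distance and $1/\varepsilon$. For Matérn kernels it is also polynomial in the hyperparameters and their reciprocals.

Both theorems come from one observation. The heat kernel measures how likely Brownian motion started at $x$ is to end near $x'$. Its radial part about $x'$ is a system of repelling particles, whose drift is convex and cooperative in the dominance order. The final position is therefore a convex function of the starting point and the noise. Ending near $x'$ then becomes a convex constraint on a Gaussian vector, and Euclidean convex geometry applies.

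**Notation.** We write $|\cdot|$ for Euclidean norms and $P_t=e^{t\Delta}$ for the heat semigroup. In $O(\varepsilon)$ the implied constant is absolute, and $\varepsilon$ is assumed to be below a small absolute constant. Polynomial bounds do not depend on the space except through the stated parameters.

### 1.1 Absolute and Relative Error

The pointwise estimator of Azangulov et al. (2024, Section 3.2) averages $L$ copies of a complex random variable. For a unit-variance kernel $k$, this variable has mean $k(x,x')$ and second absolute moment one. The absolute error is thus uniformly bounded, but the relative variance is
$$
\big(k(x,x')^{-2}-1\big)/L .
$$
For the heat kernel with length scale $\kappa$, Corollary 13 shows that this is at least $(e^{\operatorname{dist}(x,x')^2/\kappa^2}-1)/L$. On $\operatorname{SPD}(d)$ with $\kappa=1$, two matrices whose generalized eigenvalues are $e^{\pm1}$ already require $L$ of order at least $e^d$.

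Explicit formulas cover special families, including complex groups (Gangolli, 1968), hyperbolic spaces, and $\operatorname{SPD}(d)$ for $d\le3$ (Sawyer, 1992). The global estimates of Anker and Ji (1999) and Anker and Ostellari (2003) hold in every rank, but determine $p_t$ only up to factors depending on the space. Graph-based methods (Parashar et al., 2026) require a discretization of the manifold.

### 1.2 Log-concavity and Integration

We use two classical results from convex geometry.

**Result 1.** If $F(y,\xi)$ is convex on $C\times\mathbb R^D$, with $C$ convex, then $y\mapsto\int e^{-F(y,\xi)}\,d\xi$ is log-concave on $C$.

*Proof.* Prékopa (1973). ∎

**Result 2.** Let $\mathcal K\subset\mathbb R^m$ be a convex body given by a membership oracle, lying between the origin-centered balls of known radii $r_1<r_2$. A randomized algorithm computes $\operatorname{vol}\mathcal K$ to relative error $\varepsilon$, with probability at least $1-\beta$. Its running time and number of oracle calls are polynomial in $m$, $|\log r_1|$, $|\log r_2|$, $1/\varepsilon$ and $\log(1/\beta)$.

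*Proof.* Dyer et al. (1991). ∎

Brascamp and Lieb (1976) combined Result 1 with a product formula to show that Euclidean heat flow with a convex potential preserves log-concavity. Curvature obstructs this: the Dirichlet heat flow in a non-flat totally convex domain does not preserve log-concavity (Ishige et al., 2024). Positive results need additional structure. Ishige et al. (2022) proved that the heat kernel on $\mathbb H_n$ is strictly log-concave, which is the closest predecessor of Theorem 11. Dai et al. (2026) treat ground states of horoconvex domains in $\mathbb H_2$.

On the algorithmic side, Leake et al. (2021) reduced sampling from the unitary Harish-Chandra–Itzykson–Zuber density to log-concave sampling, using structure specific to the complex case. Real matrices behave differently. For instance, conjugating the radial Laplacian of a reduced root system into Schrödinger form gives potentials proportional to $m(m-2)/\sinh^2$, where $m$ is a root multiplicity. On $\operatorname{SPD}(d)$ we have $m=1$, so these potentials are concave. We avoid this difficulty by integrating over the noise instead of the path.

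## 2. Radial Functions on Symmetric Spaces

Let $X$ be the product of a symmetric space $G/H$ of non-compact type and a possibly trivial Euclidean space. Let $n=\dim X$ and fix a base point $o$. Let $\mathfrak a\cong\mathbb R^r$ be the tangent space of a maximal flat through $o$, including the Euclidean factor.

We regard the positive restricted roots $\alpha\in\Sigma^+$ as vectors in $\mathfrak a$. Their multiplicities satisfy $\sum m_\alpha=n-r$. Write $\alpha_i$ for the simple roots, $W$ for the Weyl group, and $\rho=\frac12\sum m_\alpha\alpha$. The closed Weyl chamber is
$$
C=\{y\in\mathfrak a:\langle\alpha_i,y\rangle\ge0\text{ for all }i\},
$$
and its interior is $C^\circ$.

Each $x\in X$ lies in the $H$-orbit of $\exp_o y$ for a unique $y\in C$. We call $y$ the *radial coordinate* of $x$, and note that $|y|=\operatorname{dist}(o,x)$. An $H$-invariant function is called *radial*, and is identified with a $W$-invariant function on $\mathfrak a$. In particular, we write $p_t(y)=p_t(x,o)$. By homogeneity, this determines $p_t$ on all pairs of points.

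**Assumption 3.** Every root has length in $[\frac12,1]$.

This only fixes units: every irreducible space satisfies it once its longest root is scaled to length one. It implies that sectional curvatures are at least $-1$. It holds for $\mathbb H_n$ and for $\operatorname{SPD}(d)$ with the affine-invariant metric. We impose it unless stated otherwise.

Define
$$
b(y)=\sum_{\alpha\in\Sigma^+}m_\alpha\coth\langle\alpha,y\rangle\,\alpha,
\qquad
v(y)=\frac12\sum_{\alpha\in\Sigma^+}m_\alpha\log\frac{\sinh\langle\alpha,y\rangle}{\langle\alpha,y\rangle}.
$$

**Result 4.**

(a) The Jacobian of $\exp_o$ is $e^{2v}$. At $y\in C^\circ$, the Riemannian Hessian of a smooth radial function $f$ is block diagonal. Its blocks are the Euclidean Hessian on $\mathfrak a$ and the scalars $\coth\langle\alpha,y\rangle\,\langle\alpha,\nabla f\rangle$, each with multiplicity $m_\alpha$. Hence $\Delta f=\Delta_{\mathfrak a}f+\langle b,\nabla f\rangle$.

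(b) The radial coordinate $Y$ of the diffusion generated by $\Delta$, started at $y\in C^\circ$, remains in $C^\circ$ and solves
$$
Y_s=y+w_s+\int_0^sb(Y_u)\,du, \tag{1}
$$
where $w/\sqrt2$ is a standard Brownian motion in $\mathfrak a$.

(c) With $c$ denoting Harish-Chandra's function, suitably normalized,
$$
p_t(y)=\int_{\mathfrak a}e^{-t(|\lambda|^2+|\rho|^2)}\,\pi^{(\lambda)}(y)\,|c(\lambda)|^{-2}\,d\lambda,
\qquad
\pi^{(\lambda)}(y)=\mathbb E\,e^{\langle i\lambda+\rho,A_y\rangle}. \tag{2}
$$
Here $A_y$ is the Iwasawa projection of a uniform point of the orbit $H\exp_o y$. It satisfies $|A_y|\le|y|$.

*Proof.* See Helgason (2000, Chapters I, II and IV) for (a) and (c), Gangolli (1968) for the heat kernel formula, and Schapira (2007) for (b). ∎

The unit-variance heat and Matérn kernels are
$$
k_{\infty,\kappa}(y)=\frac{p_{\kappa^2/2}(y)}{p_{\kappa^2/2}(0)},
\qquad
k_{\nu,\kappa}(y)=\frac{\mathcal M(y)}{\mathcal M(0)},
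$$
where
$$
\mathcal M(y)=\int_0^\infty u^{\nu-1+n/2}e^{-2\nu u/\kappa^2}e^{\varsigma u}p_u(y)\,du. \tag{3}
$$
We take $\varsigma=0$ for the ordinary Laplacian and $\varsigma=|\rho|^2$ for the shifted one.

We also need the classical short-time approximation (see Elworthy and Truman, 1982), with explicit dependence on the dimension. Put
$$
g_t(y)=(4\pi t)^{-n/2}e^{-|y|^2/4t},\qquad q_t=g_te^{-v}.
$$

**Lemma 5.** The function $v$ is non-negative, convex, $W$-invariant and $\frac n2$-Lipschitz. For all $t>0$,
$$
e^{-n^2t}q_t\le p_t\le e^{n^2t}q_t .
$$

*Proof.* Appendix A.1. ∎

## 3. Hidden Convexity of Radial Brownian Motion

### 3.1 The Dominance Order

Write $y\preceq y'$ if $y'-y$ is a non-negative combination of simple roots. An $\mathfrak a$-valued map $\Phi$ on a convex set is *convex* if
$$
\Phi(\theta u+(1-\theta)u')\preceq\theta\Phi(u)+(1-\theta)\Phi(u'),\qquad0\le\theta\le1 .
$$
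A map between subsets of $\mathfrak a$ is *monotone* if it preserves $\preceq$. Applying a monotone convex map after a convex map gives a convex map.

We use two standard facts (Helgason, 2000, Chapter IV, §8).

- Every $W$-image of $y\in\mathfrak a$ is dominated by its representative $y^+\in C$. Consequently, $y\mapsto y^+$ is convex.
- If $y\preceq y'$ and both lie in $C$, then $y$ is in the convex hull of $Wy'$. Consequently, a real-valued convex $W$-invariant function is non-decreasing on $(C,\preceq)$.

The Euclidean projection $\Pi$ onto $C$ is known as the Langlands retraction, and its least-element property below is classical (Drinfeld, 2013). A similar property underlies reflection maps for queueing networks (Chen and Mandelbaum, 1991).

**Lemma 6.** The point $\Pi z$ is the least element of $\{y\in C:y\succeq z\}$. The map $\Pi$ is monotone and convex, and can be evaluated by solving at most $r$ linear systems.

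*Proof.* The projection is characterized by
$$
\Pi z=z+\sum_i c_i\alpha_i\in C,\qquad c_i\ge0,\qquad c_i\langle\alpha_i,\Pi z\rangle=0 .
$$
Let $y\in C$ dominate $z$. Write $y-\Pi z=u_+-u_-$, where $u_\pm$ are non-negative combinations of disjoint sets of simple roots. Every root appearing in $u_-$ has $c_i>0$, so
$$
\langle u_-,u_+\rangle-|u_-|^2=\langle u_-,y\rangle\ge0 .
$$
Distinct simple roots have non-positive inner products. Hence $u_-=0$, which proves the first claim.

If $z\preceq z'$, then $\Pi z'$ lies in $C$ and dominates $z$, so it dominates $\Pi z$. Likewise, for any $z,z'$, the point $\theta\Pi z+(1-\theta)\Pi z'$ lies in $C$ and dominates $\theta z+(1-\theta)z'$. This gives monotonicity and convexity.

To compute $\Pi z$, we use the method of Chandrasekaran (1970). Start with $J=\varnothing$, and let $z_J$ be the projection of $z$ onto $\{\alpha_i:i\in J\}^\perp$. While some $\langle\alpha_i,z_J\rangle$ is negative, add that $i$ to $J$. Each change in $z_J$ lies in the span of the selected roots and has non-negative inner product with each of them. By the argument above, it is a non-negative combination of these roots. The final point therefore satisfies the characterization of $\Pi z$. ∎

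The next lemma is where the structure of a symmetric space enters.

**Lemma 7.** On $C^\circ$, the drift has the following properties.

(a) $b\succeq0$, and $b(y+u)\preceq b(y)$ for all $u\in C$.

(b) $b$ is convex.

(c) In the basis of simple roots, the off-diagonal entries of the derivative $Db(y)$ are non-negative. If $\langle\alpha,y\rangle\ge\eta$ for all $\alpha\in\Sigma^+$, its diagonal entries are at least $-6n/\eta^2$.

*Proof.* Parts (a) and (b) hold because positive roots are $\succeq0$, and $\coth$ is positive, decreasing and convex on $(0,\infty)$.

For (c), let $c_i(\alpha)\ge0$ be the coefficient of $\alpha_i$ in $\alpha$. The $(i,j)$ entry of $Db(y)$ is
$$
-\sum_{\alpha\in\Sigma^+}m_\alpha\,c_i(\alpha)\,\frac{\langle\alpha,\alpha_j\rangle}{\sinh^2\langle\alpha,y\rangle}.
$$
Suppose $i\ne j$. Multiples of $\alpha_j$ contribute zero. The reflection $\sigma_j$ in $\alpha_j^\perp$ permutes the other positive roots. It preserves $m_\alpha$ and $c_i(\alpha)$, and reverses the sign of $\langle\alpha,\alpha_j\rangle$. A pair $\{\alpha,\sigma_j\alpha\}$ with $\langle\alpha,\alpha_j\rangle>0$ thus contributes
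$$
m_\alpha c_i(\alpha)\langle\alpha,\alpha_j\rangle
\left(\frac1{\sinh^2\langle\sigma_j\alpha,y\rangle}-\frac1{\sinh^2\langle\alpha,y\rangle}\right).
$$
This is non-negative, because $0<\langle\sigma_j\alpha,y\rangle<\langle\alpha,y\rangle$. The diagonal bound follows from $|\alpha|\le1$ and the fact that $c_j(\alpha)\le6$ in every root system. ∎

### 3.2 A Convex Discretization

Ordinary differential equations with convex cooperative vector fields have convex flows (Keller-Ressel et al., 2010). We need a finite version of this principle that includes the noise and handles the singularities of $b$.

Let $\omega=8\rho$. The identity $\langle\alpha_i,2\rho\rangle=(m_{\alpha_i}+2m_{2\alpha_i})|\alpha_i|^2$ and Assumption 3 give
$$
\omega\succeq0,\qquad\langle\alpha_i,\omega\rangle\ge1,\qquad|\omega|\le4n. \tag{4}
$$
For $0<\eta\le1$, let $\Pi_\eta$ be the projection onto the shifted chamber $C_\eta=C+\eta\omega$. Lemma 6 applies to it by translation.

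Fix $T>0$ and an integer $N$ such that $h=T/N\le\eta^2/(6n)$. For $y\in C$ and $\xi=(\xi_0,\dots,\xi_{N-1})\in\mathfrak a^N$, define
$$
z_0=y+\eta\omega,\qquad z_{j+1}=\Pi_\eta\big(z_j+hb(z_j)+\sqrt{2h}\,\xi_j\big). \tag{5}
$$

**Theorem 8.** The map $(y,\xi)\mapsto z_N$ is convex on $C\times\mathfrak a^N$, and monotone in $y$. Hence, for every convex $W$-invariant $\psi:\mathfrak a\to\mathbb R$, the function $\psi(z_N)$ is jointly convex in $(y,\xi)$ and non-decreasing in $y$.

*Proof.* Let $S(z)=z+hb(z)$. By Lemma 7(c) and the bound on $h$, all entries of $DS$ in the basis of simple roots are non-negative on $C_\eta$. Integrating along segments shows that $S$ is monotone on $C_\eta$. It is convex by Lemma 7(b).

Each step of (5) applies $S$, adds a linear function of $\xi$, and applies $\Pi_\eta$. Each of these operations preserves convexity in $(y,\xi)$ and monotonicity in $y$. Finally, $\psi$ is convex and non-decreasing on $C$. ∎

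We will use (5) to study exponentially rare events, so a mean-square error bound would not suffice. The order structure gives a pathwise bound with exponentially small failure probability.

**Proposition 9.** Let $y\in C^\circ$, let $Y$ solve (1), and set $\sqrt{2h}\,\xi_j=w_{(j+1)h}-w_{jh}$. Then $\xi$ is standard Gaussian, and
$$
\mathbb P\big(|z_N-Y_T|>10^3n^4\eta\big)\le2rN\exp\Big(-\frac{\eta^2}{4rh}\Big).
$$

*Proof.* Each process is dominated by a small shift of the other: see Appendix A.2. ∎

## 4. Heat and Matérn Kernels

### 4.1 Log-concavity

Let $\mathcal L$ be the class of bounded radial functions $e^{-\psi}$ with $\psi:\mathfrak a\to\mathbb R$ convex.

**Proposition 10.** For every $T>0$, the operator $P_T$ maps $\mathcal L$ into itself.

*Proof.* Let $f\in\mathcal L$. By Theorem 8 and Result 1, the function $y\mapsto\mathbb Ef(z_N)$ is log-concave and non-increasing on $(C,\preceq)$. Take $\eta=N^{-1/4}$ and let $N\to\infty$. Proposition 9 gives $\mathbb Ef(z_N)\to P_Tf(y)$ on $C^\circ$.

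By continuity, $u=-\log P_Tf$ is convex and non-decreasing on $C$. Since $y\mapsto y^+$ is convex, $u(y)=u(y^+)$ is convex on all of $\mathfrak a$. ∎

Dividing the heat kernel by $g_t$ adds a dilation and a convex potential to the heat equation. Both are compatible with $\mathcal L$, which leads to the optimal constant.

**Theorem 11.** Let $X$ be any symmetric space of non-compact type, or its product with a Euclidean space. Assumption 3 is not required. For all $t>0$ and $x'\in X$, the function
$$
x\mapsto-\log p_t(x,x')-\frac{\operatorname{dist}(x,x')^2}{4t}
$$
is geodesically convex. In particular,
$$
\operatorname{Hess}\big(-\log p_t(\cdot,x')\big)\ge\frac1{2t}\operatorname{Id},
$$
and the constant cannot be increased for any $X$ or $t$.

*Proof.* Appendix A.3. ∎

The next estimate controls the large length scale limit in relative terms.

**Lemma 12.** For all $t>0$ and $y\in C$,
$$
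\Big(1-\frac{n|y|^2}t\Big)\pi^{(0)}(y)\le\frac{p_t(y)}{p_t(0)}\le\pi^{(0)}(y).
$$

*Proof.* The upper bound appears in Azangulov et al. (2024). Both bounds are proved in Appendix A.4. ∎

We accordingly write $k_{\infty,\infty}=\pi^{(0)}$.

**Corollary 13.**

(a) The limiting kernel $\pi^{(0)}$ is geodesically log-concave.

(b) We have $k_{\infty,\kappa}(y)\le e^{-|y|^2/2\kappa^2}$.

(c) For every $t>0$, each probability measure $\mu$ on $X$ with finite second moment has a unique diffusion mean, that is, a unique minimizer of $x\mapsto-\int\log p_t(x,x')\,d\mu(x')$.

*Proof.* For (a), let $t\to\infty$ in Theorem 11 and use Lemma 12. For (b), note that $p_t/g_t$ is log-concave, $W$-invariant and constant along the Euclidean factor. Averaging over $W$ shows that it is maximal at $0$. In (c), the objective is finite and continuous by Lemma 5, and strongly convex by Theorem 11. ∎

### 4.2 Pointwise Evaluation in Polynomial Time

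We assign unit cost to real arithmetic, comparisons, square roots, $\exp$, $\log$ and coin flips. The input consists of the roots, their multiplicities, the kernel's parameters and the radial coordinate $y$. Let $R=\max(1,|y|)$.

Put $\tau=\varepsilon/n^2$. For $t\le\tau$, Lemma 5 already gives $p_t=e^{O(\varepsilon)}q_t$. For $t>\tau$, run (5) with $T=t-\tau$, put $D=rN$, and define
$$
F(\xi)=\frac{|\xi|^2}2+\frac{|z_N|^2}{4\tau}+v(z_N),
\qquad
\mathcal K=\Big\{(\xi,\zeta)\in\mathbb R^D\times\mathbb R^M:\frac{F(\xi)}M+2\|\zeta\|_\infty\le1\Big\}. \tag{6}
$$

**Proposition 14.** Let $t>\tau$. One can choose $1/\eta$, $N$ and $M$, explicitly and polynomially bounded in $n,R,t,1/\varepsilon$, such that $\mathcal K$ is a convex body lying between the origin-centered balls of radii $1/4$ and $2\sqrt M$, and
$$
p_t(y)=e^{O(\varepsilon)}\,(4\pi\tau)^{-n/2}(2\pi)^{-D/2}\operatorname{vol}\mathcal K .
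$$

*Proof.* Convexity follows from Theorem 8. The estimates are in Appendix A.5. ∎

**Theorem 15.** Let $X$ satisfy Assumption 3. In the model above, each of the following can be computed with success probability at least $1-\beta$, at a cost polynomial in $n$, $R$, $1/\varepsilon$, $\log(1/\beta)$ and the additional parameters listed.

(a) The value $p_t(y)$, to relative error $\varepsilon$. The additional parameter is $t$.

(b) The value $k_{\infty,\kappa}(y)$ for any $\kappa\in(0,\infty]$, to relative error $\varepsilon$. There are no additional parameters.

(c) The value $k_{\nu,\kappa}(y)$ for finite $\nu,\kappa$ and either Laplacian, to relative error $\varepsilon$. The additional parameters are $\nu,1/\nu,\kappa,1/\kappa$.

(d) The score $\nabla\log p_t(y)$, to absolute error $\varepsilon$. The additional parameters are $t,1/t$.

*Proof.* For (a), output $q_t(y)$ if $t\le\tau$. Otherwise, apply Result 2 to the body in Proposition 14. By Lemma 6, membership in $\mathcal K$ can be decided exactly at polynomial cost. Here and below, dividing $\varepsilon$ by a constant turns an error of $O(\varepsilon)$ into $\varepsilon$.

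For (b), Lemma 12 allows us to replace $t=\kappa^2/2$ by $\min(t,nR^2/\varepsilon)$. We then apply (a) at $y$ and at $0$.

Parts (c) and (d) follow from (a) by quadrature and finite differences: see Appendices A.6 and A.7. ∎

## 5. Examples

### 5.1 Hyperbolic Space

On $\mathbb H_n$ we have $\mathfrak a=\mathbb R$ with its usual order, and $b(y)=(n-1)\coth y$. Theorem 11 gives
$$
\partial_y^2\log p_t(y)\le-\frac1{2t}
$$
in every dimension. For $n=3$ this can be checked directly, since $p_t/g_t=e^{-t}y/\sinh y$. Lemma 7(c) has no off-diagonal entries to control here. That part of the argument is needed only in higher rank.

### 5.2 Positive Definite Matrices

Equip $\operatorname{SPD}(d)$ with the distance $\|\log(\mathbf S_1^{-1/2}\mathbf S_2\mathbf S_1^{-1/2})\|_F$. The radial coordinate is the decreasing vector of log-eigenvalues of $\mathbf S_1^{-1}\mathbf S_2$. The positive roots are $(e_i-e_l)/2$ for $i<l$, each of multiplicity one, and $\omega_i=2(d+1-2i)$. Projection onto $C$ is decreasing isotonic regression.

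**Algorithm 16.** Evaluation of $p_t(\mathbf S_1,\mathbf S_2)$ for $t>\tau$.

1. Given the radial coordinate $y$, choose $\eta,N,M$ as in Appendix A.5.
2. To evaluate $F(\xi)$, start from $z=y+\eta\omega$. For $j=0,\dots,N-1$, update all coordinates simultaneously by
$$
z_i\leftarrow z_i+\frac h2\sum_{l\ne i}\coth\frac{z_i-z_l}2+\sqrt{2h}\,\xi_{j,i},
$$
then replace $z-\eta\omega$ by its decreasing isotonic regression. Insert the final $z$ into (6).
3. Estimate $\operatorname{vol}\mathcal K$ using Result 2, and multiply by $(4\pi\tau)^{-n/2}(2\pi)^{-dN/2}$.

For matrices with rational entries, $R$ is polynomially bounded in the bit length of the input. The operation count therefore remains polynomial even when the condition numbers are exponentially large.

## 6. Conclusion

We showed that a discretization of radial Brownian motion on a non-compact symmetric space depends convexly on its starting point and noise. It follows that the heat kernel is at least as log-concave as the Euclidean Gaussian, in every rank. It also follows that heat and Matérn kernels can be evaluated to relative error at polynomial cost, in the sense of Theorem 15.

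The polynomials obtained have high degree, and we make no claim that Algorithm 16 is practical as stated. Our argument also does not cover spherical functions with general parameters, such as zonal polynomials. These involve exponentials of convex functions of the noise, whereas our method requires concave ones.

## Appendix A. Proofs

### A.1 Proof of Lemma 5

The even function $\ell(s)=\log(\sinh s/s)$ satisfies $\ell\ge0$, $|\ell'|\le1$ and $0\le\ell''\le1/3$. This gives the stated properties of $v$, and shows that its Euclidean Hessian has trace at most $n/6$.

By reflection symmetry, $\langle\alpha,\nabla v\rangle$ vanishes on $\alpha^\perp$. Hence, on $C$,
$$
0\le\langle\alpha,\nabla v(y)\rangle\le\min\big(n/2,\ n\langle\alpha,y\rangle/6\big).
$$
Since $\coth s\le1+1/s$, we get $0\le\Delta v\le n/6+2n^2/3$. Thus $\Omega=|\nabla v|^2-\Delta v$ satisfies $|\Omega|\le n^2$.

Using $b(y)=\sum m_\alpha\alpha/\langle\alpha,y\rangle+2\nabla v(y)$, differentiation gives
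$$
\Delta g_t=\partial_tg_t+2\langle\nabla v,\nabla g_t\rangle,
\qquad
\Delta q_t=\partial_tq_t+\Omega q_t. \tag{7}
$$
These identities extend from regular points to $X$ by smoothness.

Fix $x$ and let $Q(s)=P_{t-s}q_s(x)$. The functions $q_s$, $\partial_sq_s$ and $\Delta q_s$ are bounded for $s$ in compact subsets of $(0,t]$. Dynkin's formula therefore gives $Q'(s)=-P_{t-s}(\Omega q_s)(x)$, so $|Q'|\le n^2Q$.

In normal coordinates, $q_s\,d\mathrm{vol}$ is a centered Gaussian measure multiplied by $e^v$, where $1\le e^v\le e^{n|y|/2}$. It converges weakly to $\delta_o$ as $s\to0$. Thus $Q(0+)=p_t(x,o)$ and $Q(t)=q_t(x)$, and the claim follows. ∎

### A.2 Proof of Proposition 9

We use two consequences of (4):
$$
|u|\le a\implies a\omega+u\in C,
\qquad
0\preceq u\preceq u'\implies|u|\le4n|u'|. \tag{8}
$$
The second follows from $|u|\le\langle u,\omega\rangle\le\langle u',\omega\rangle$. Also, on $C_\eta$,
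$$
h|b|\le hn\coth\eta\le\eta/3 .
$$

Write $s_j=jh$ and $w^j_s=w_s-w_{s_j}$. By the Gaussian maximal inequality, applied to each coordinate, the event
$$
|w^j_s|\le\eta\quad\text{for all }j<N\text{ and }s\in[s_j,s_{j+1}]
$$
fails with probability at most $2rNe^{-\eta^2/(4rh)}$. We work on this event.

*Step 1: comparison over one interval.* Suppose that $z\in C_\eta$ and $Y_{s_j}\preceq z+2\eta\omega$. We claim that, on $[s_j,s_{j+1}]$,
$$
Y_s\preceq Z_s:=z+2\eta\omega+w_s^j+(s-s_j)b(z). \tag{9}
$$
By (8), $Z_s-z\in C$. Hence $Z_s\in C^\circ$ and $b(Z_s)\preceq b(z)$. The difference $E_s=Z_s-Y_s$ lies in the span of the roots, is continuously differentiable, and satisfies
$$
E_s'=B_sE_s+\big(b(z)-b(Z_s)\big),
\qquad
B_s=\int_0^1Db(Y_s+\theta E_s)\,d\theta .
$$
In the basis of simple roots, $B_s$ is continuous and has non-negative off-diagonal entries, by Lemma 7(c). The initial value and the forcing term are non-negative. Multiplying $E_s$ by $e^{as}$, with $a$ large, makes every coefficient of this linear system non-negative. Thus $E_s\succeq0$, proving (9).

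*Step 2: a lower bound for $z_j$.* We have $Y_0\preceq z_0+2\eta\omega$. Apply (9) with $z=z_j$, and use $\Pi_\eta u\succeq u$. By induction,
$$
Y_{s_j}\preceq z_j+2\eta\omega\qquad\text{for all }j\le N .
$$

*Step 3: oscillation of $Y$.* Applying (9) with $z=Y_{s_j}+\eta\omega$ gives
$$
0\preceq\int_{s_j}^sb(Y_u)\,du\preceq3\eta\omega+(s-s_j)b(z).
$$
By (8), for $s\in[s_j,s_{j+1}]$,
$$
|Y_s-Y_{s_j}|\le\eta+4n(12n\eta+\eta/3)\le\eta':=51n^2\eta .
$$

*Step 4: an upper bound for $z_j$.* Put $\bar z_j=Y_{s_j}+\eta'\omega\in C_\eta$. Step 3 and (8) give $\bar z_j-Y_s\in C$, so $b(\bar z_j)\preceq b(Y_s)$ on $[s_j,s_{j+1}]$. Integrating,
$$
\bar z_{j+1}\succeq S(\bar z_j)+\sqrt{2h}\,\xi_j,
$$
where $S$ is the monotone map from the proof of Theorem 8. If $\bar z_j\succeq z_j$, then $\bar z_{j+1}$ is a point of $C_\eta$ dominating $S(z_j)+\sqrt{2h}\,\xi_j$. Lemma 6 then gives $\bar z_{j+1}\succeq z_{j+1}$. Since $\bar z_0\succeq z_0$, this holds for all $j$.

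Steps 2 and 4 together give
$$
0\preceq z_N-Y_T+2\eta\omega\preceq53n^2\eta\,\omega .
$$
By (8), $|z_N-Y_T|\le848n^4\eta+8n\eta\le10^3n^4\eta$. ∎

### A.3 Proof of Theorem 11

The ratio $\phi_t=p_t/g_t$ factorizes over Riemannian products and equals one on Euclidean space. Rescaling the metric only rescales time. We may therefore assume that $X$ is irreducible and satisfies Assumption 3. In this case $e^{-v}$ decays exponentially in $|y|$.

By (7),
$$
\partial_s\phi_s=\Delta\phi_s+\mathcal A_s\phi_s,
\qquad
\mathcal A_sf=-\frac1s\big(\langle y,\nabla f\rangle+Vf\big),
$$
where
$$
V(y)=\langle y,\nabla v(y)\rangle=\frac12\sum_{\alpha\in\Sigma^+}m_\alpha\big(\langle\alpha,y\rangle\coth\langle\alpha,y\rangle-1\big).
$$
The function $V$ is non-negative and $W$-invariant, and has linear growth. It is convex, since
$$
(s\coth s)''=\frac{2(s\coth s-1)}{\sinh^2s}\ge0 .
$$

Fix $0<t_0<t$. For $s\in[t_0,t]$ and $0<h\le t_0/2$, define
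$$
\mathcal E_{s,h}f(y)=e^{-hV(y)/s}f\big((1-h/s)y\big).
$$
The operator $P_h\mathcal E_{s,h}$ is a contraction in the supremum norm. By Proposition 10, it preserves $\mathcal L$. We claim that, uniformly for $t_0\le s\le s+h\le t$,
$$
\|P_h\mathcal E_{s,h}\phi_s-\phi_{s+h}\|_\infty=o(h). \tag{10}
$$
Constants in the proof of (10) may depend on $X$, $t_0$ and $t$.

Consider a parabolic cylinder at $(s,x)$ of radius $a/(1+|y|)$, with $a>0$ small and fixed. On it, $q$ varies by a bounded factor. Lemma 5 and interior parabolic estimates, which are uniform in $x$ by homogeneity, give
$$
|\partial_s^i\nabla^lp_s|\le C_{i,l}(1+|y|)^{2i+l}q_s .
$$
Now divide by $g_s$. It follows that $\phi_s$, and its derivatives of order at most two in time and along rays from $o$, are bounded by a polynomial in $|y|$ times $e^{-v}$. Taylor's formula then gives, in the supremum norm,
$$
\mathcal E_{s,h}\phi_s=\phi_s+h\mathcal A_s\phi_s+O(h^2),
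\qquad
\phi_{s+h}=\phi_s+h\partial_s\phi_s+O(h^2).
$$

The functions $\mathcal A_s\phi_s$ and $\Delta\phi_s=\partial_s\phi_s-\mathcal A_s\phi_s$ are jointly continuous and vanish at infinity uniformly in $s$. They therefore form compact subsets of $C_0(X)$, on which $P_h$ converges uniformly to the identity. Together with $P_h\phi_s-\phi_s=\int_0^hP_u\Delta\phi_s\,du$, this proves (10).

Partition $[t_0,t]$ into steps of length $h$, and apply the operators $P_h\mathcal E_{s,h}$ successively to $e^{-v}\in\mathcal L$. The result lies in $\mathcal L$. By Lemma 5, contraction and (10), its uniform distance from $\phi_t$ is at most $e^{n^2t_0}-1+o(1)$. Letting $h\to0$ and then $t_0\to0$ shows that $u=-\log\phi_t$ is convex on $\mathfrak a$.

Convexity and reflection symmetry imply that $\langle\alpha,\nabla u\rangle\ge0$ on $C$ for all $\alpha\in\Sigma^+$. By Result 4(a), the Riemannian Hessian of $u$ is non-negative at regular points, and hence everywhere. The stated Hessian bound follows because $\operatorname{Hess}(\operatorname{dist}^2/2)\ge\operatorname{Id}$ in non-positive curvature.

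Finally, Lemma 5 gives $-\log p_t(y)=|y|^2/4t+O(1+|y|)$ for fixed $X$ and $t$. This rules out any larger constant. ∎

### A.4 Proof of Lemma 12

Let $\lambda$ have density proportional to $e^{-t|\lambda|^2}|c(\lambda)|^{-2}$. By (2), $p_t(y)/p_t(0)=\mathbb E\operatorname{Re}\pi^{(\lambda)}(y)$. Since $1-s^2/2\le\cos s\le1$ and $|A_y|\le|y|$,
$$
\big(1-|\lambda|^2|y|^2/2\big)\pi^{(0)}(y)\le\operatorname{Re}\pi^{(\lambda)}(y)\le\pi^{(0)}(y).
$$
It remains to show that $\mathbb E|\lambda|^2\le2n/t$.

The Gindikin–Karpelevich formula (Helgason, 2000, Chapter IV, §6) and the duplication formula give
$$
|c(\lambda)|^{-2}\propto\prod_\alpha
\frac{\big|\Gamma(\frac{m_\alpha}4+\frac12+is_\alpha)\big|^2\,\big|\Gamma(\frac{m_\alpha}4+\frac{m_{2\alpha}}2+is_\alpha)\big|^2}
{\big|\Gamma(\frac12+is_\alpha)\big|^2\,\big|\Gamma(is_\alpha)\big|^2},
\qquad
s_\alpha=\frac{\langle\lambda,\alpha\rangle}{2|\alpha|^2},
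$$
where the product is over indivisible positive roots. For $a\ge0$ and $s\ne0$,
$$
s\,\partial_s\log|\Gamma(a+is)|^2=-2\sum_{j\ge0}\frac{s^2}{(a+j)^2+s^2}.
$$
This expression is increasing in $a$, and increases by at most $2$ when $a$ increases by one. Hence, almost everywhere,
$$
\langle\lambda,\nabla\log|c|^{-2}\rangle
\le\sum_\alpha\Big(2\Big\lceil\frac{m_\alpha}4\Big\rceil+2\Big\lceil\frac{m_\alpha}4+\frac{m_{2\alpha}}2\Big\rceil\Big)\le4(n-r).
$$
Integrating the divergence of $\lambda\,e^{-t|\lambda|^2}|c(\lambda)|^{-2}$ yields $2t\,\mathbb E|\lambda|^2\le r+4(n-r)\le4n$. ∎

### A.5 Proof of Proposition 14

Put $\psi(z)=|z|^2/4\tau+v(z)$, and let
$$
I=P_T(e^{-\psi})(y),
\qquad
\hat I=\mathbb Ee^{-\psi(z_N)}=(2\pi)^{-D/2}\int e^{-F(\xi)}\,d\xi .
$$

*Step 1: the last time interval.* Since $p_t=P_Tp_\tau$, Lemma 5 shows that $p_t(y)$ is within a factor $e^{\varepsilon}$ of $(4\pi\tau)^{-n/2}I$. Applying Lemma 5 again, at time $t$, gives $I\ge e^{-B_0}$ with
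$$
B_0=1+n^2t+\frac n2\log\frac t\tau+\frac{R^2}{4\tau}+\frac{nR}2 .
$$

*Step 2: discretization.* Set
$$
R_0=\sqrt{4\tau\big(B_0+\log(1/\varepsilon)\big)},
\qquad
\delta=\varepsilon\Big(\frac{R_0+1}{2\tau}+n\Big)^{-1},
\qquad
\eta=\frac{\delta}{10^3n^4}.
$$
Let $N$ be the least integer such that
$$
N\ge\frac{6nT}{\eta^2},
\qquad
2rN\exp\Big(-\frac{\eta^2N}{4rT}\Big)\le\varepsilon e^{-B_0}.
$$
Both $1/\eta$ and $N$ are polynomially bounded.

Suppose $|z-z'|\le\delta$. If $|z|\ge R_0$, then $e^{-\psi(z)}\le\varepsilon I$. Otherwise $|\psi(z)-\psi(z')|\le\varepsilon$. In both cases,
$$
e^{-\psi(z)}\le e^\varepsilon e^{-\psi(z')}+\varepsilon I .
$$
For $y\in C^\circ$, apply this to $z_N$ and $Y_T$ in both orders. The exceptional event in Proposition 9 contributes at most $\varepsilon I$, because $e^{-\psi}\le1$. Therefore
$$
\hat I\le e^\varepsilon I+2\varepsilon I,
\qquad
I\le e^\varepsilon\hat I+2\varepsilon I .
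$$
With the parameters fixed, these inequalities hold for all $y\in C^\circ$ with $|y|\le R$. They extend to the walls by continuity. Thus $\hat I=e^{O(\varepsilon)}I$.

*Step 3: from an integral to a volume.* The projection $\Pi_\eta$ is non-expansive and fixes $z_j$, so $|z_{j+1}-z_j|\le\eta/3+\sqrt{2h}\,|\xi_j|$. For $|\xi|\le1$ it follows that
$$
|z_N|\le R_1:=R+4n+N+\sqrt{2T},
\qquad
F(\xi)\le B_1:=1+\frac{R_1^2}{4\tau}+nR_1 .
$$
The unit ball has volume at least $D^{-D/2}$, so $\int e^{-F}\ge e^{-B_1}D^{-D/2}$. Put
$$
A=2\big(B_1+D\log(4\pi D)+\log(1/\varepsilon)\big),
\qquad
M=\lceil A^2/\varepsilon\rceil .
$$
Since $F\ge|\xi|^2/2$,
$$
\int_{F>A}e^{-F}\le e^{-A/2}(4\pi)^{D/2}\le\varepsilon\int e^{-F}.
$$
We have $(1-F/M)_+^M\le e^{-F}$ everywhere. On $\{F\le A\}$ we also have $(1-F/M)^M\ge e^{-F-F^2/M}\ge e^{-F-\varepsilon}$. Hence
$$
\operatorname{vol}\mathcal K=\int(1-F/M)_+^M\,d\xi=e^{O(\varepsilon)}\int e^{-F}\,d\xi .
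$$
Combining the three steps proves the formula.

Since $M\ge2B_1$, the body contains $\{|\xi|\le1,\ \|\zeta\|_\infty\le1/4\}$. It is contained in $\{|\xi|^2\le2M,\ \|\zeta\|_\infty\le1/2\}$. This gives the two radii. ∎

### A.6 Proof of Theorem 15(c)

It suffices to approximate $\mathcal M(y)$, since $\mathcal M(0)$ is a special case. Put $\gamma=2\nu/\kappa^2$, and write (3) as $\int_0^\infty f(u)\,du/u$, where
$$
f(u)=u^{\nu+n/2}e^{(\varsigma-\gamma)u}p_u(y).
$$

*Truncation.* Positive definiteness gives $p_u(y)\le p_u(0)$, and (2) shows that $e^{|\rho|^2u}p_u(0)$ is decreasing. With Lemma 5 and $|\rho|\le n/2$, we obtain
$$
\begin{aligned}
(4\pi)^{n/2}f(u)&\le e^{2n^2}u^\nu,&&u\le1,\\
(4\pi)^{n/2}f(u)&\le e^{2n^2}u^{\nu+n/2}e^{-\gamma u},&&u\ge1,\\
(4\pi)^{n/2}f(u)&\ge e^{-2\gamma-2n^2-R^2/4-nR/2},&&1\le u\le2 .
\end{aligned}
$$
These bounds give computable cutoffs $u_-<1$ and $u_+>2$, with $\log(1/u_-)$ and $u_+$ polynomially bounded, such that each tail integral and the value $f(u_+)$ are at most $\varepsilon\mathcal M(y)$.

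*Regularity in time.* Let $u\le u_+$ and $u_0=\min(u,\varepsilon/n^2)$. For $0\le s\le\varepsilon u_0/n$, Lemma 5 gives
$$
p_{u_0+s}\ge e^{-2\varepsilon}(1+s/u_0)^{-n/2}q_{u_0}\ge e^{-4\varepsilon}p_{u_0}.
$$
Applying $P_{u-u_0}$ yields $p_{u+s}\ge e^{-4\varepsilon}p_u$. The ratio $u/u_0$ is polynomially bounded. Hence there is an inverse-polynomial $\delta\le1$ such that
$$
f(u')\ge e^{-5\varepsilon}f(u)\qquad\text{whenever }u\le u_+\text{ and }u\le u'\le e^\delta u .
$$

*Quadrature.* Decrease $\delta$ slightly so that the grid $u_j=u_-e^{j\delta}$ ends at $u_J=u_+$. Then
$$
e^{-5\varepsilon}\delta f(u_j)\le\int_{u_j}^{u_{j+1}}f(u)\,\frac{du}u\le e^{5\varepsilon}\delta f(u_{j+1}).
$$
Summing, and using the bounds on the tails and on $f(u_+)$, gives
$$
\delta\sum_{j<J}f(u_j)=e^{O(\varepsilon)}\mathcal M(y).
$$
This sum has polynomially many positive terms. We evaluate each by part (a), with failure probability $\beta/(2J)$. Small values of $u_j$ cause no difficulty, because the cost in (a) does not depend on $1/t$. ∎

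### A.7 Proof of Theorem 15(d)

Let $U=-\log p_t$. The function $U-|y|^2/4t$ is convex on $\mathfrak a$. By Lemma 5, it is bounded above by $n|y|/2$ plus a constant, so it is $\frac n2$-Lipschitz. Thus
$$
|\nabla U|\le\frac{|y|}{2t}+\frac n2 .
$$

On a complete $n$-manifold with $\operatorname{Ric}\ge-K$, the inequality of Li and Yau (1986) gives
$$
|\nabla\log p|^2-2\partial_t\log p\le\frac{2n}t+3nK
$$
for every positive solution $p$ of the heat equation. Here we may take $K=n$. Since $\Delta U=\partial_tU+|\nabla U|^2$, we have, for $|y|\le R+1$,
$$
\Delta U\le\Lambda:=\frac nt+2n^2+\Big(\frac{R+1}{2t}+\frac n2\Big)^2 .
$$
By Theorem 11 the Hessian of $U$ is non-negative, so its norm is at most $\Lambda$.

Take forward differences with step $\delta\le1$ along an orthonormal basis of $\mathfrak a$. Evaluate $U$ to absolute error $\delta^2$ by part (a), with failure probability $\beta/(r+1)$ at each point. Points outside $C$ are first moved into it by at most $|\Sigma^+|$ simple reflections. Each coordinate of the gradient has error at most $(\Lambda/2+2)\delta$. Choosing $\delta=\varepsilon/(\sqrt r\,(\Lambda+2))$ completes the proof. ∎
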